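# Symmetrically Fair Allocations Exist for Almost All Rankings of Sufficiently Many Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of $m$ indivisible goods into $n$ bundles is *symEF1* if it is envy free up to one good however the bundles are assigned to $n$ agents. For nonnegative additive valuations, Johnston and Kazachkov proved that such a partition exists when a graph built from the agents' rankings is $n$-colorable. For fixed $n\ge3$, this covers an exponentially small fraction of ranking profiles.

We prove existence under a weaker condition, which still depends only on the rankings. For $n\ge 3$ and $m\ge(60n^3)^{30}$, it holds for all but an $O(m^{-1/12})$ fraction of profiles. For each such profile, *every* consistent choice of values admits a balanced symEF1 allocation. This proves Johnston and Kazachkov's conjecture on random instances whenever agents are independent and each agent's values are exchangeable. For independent uniform values in $[0,1]$ and $n\to\infty$, we show that $O(n^2\log n)$ goods suffice with high probability, while $(\frac12-\varepsilon)n^2$ goods do not.

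## 1 Introduction & Preliminaries

Imagine an executor who must divide an estate into lots, which the heirs will then draw from a hat. Since any heir may draw any lot, the executor cannot give objects to those who like them most. Every heir has to regard all the lots as nearly equal.

Johnston and Kazachkov [10] formalized this requirement as *symmetric envy freeness up to one good* (symEF1). It cannot always be met with three or more agents. Their main theorem cuts each agent's ranking into tuples of $n$ consecutive items and shows that a partition separating every tuple is symEF1. The hypothesis involves only rankings, so the guarantee holds whatever the underlying values are.

Three or more rankings can rarely be separated at once, yet the experiments in [10] suggest that symEF1 allocations are common. We ask whether a condition on rankings alone can explain this.

### 1.1 Contributions

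Section 2 shows that, for fixed $n\ge3$, the theorem of [10] applies to at most a $(2/3+o(1))^m$ fraction of profiles.

Section 3 proves a more general theorem (Theorem 8). Its hypothesis, *flexibility*, has a parameter $r$, and for large $r$ it is exactly the hypothesis of [10]. For smaller $r$, only a few stretches of each ranking must be separated, provided that most items can be moved without the other agents noticing.

Section 4 shows that almost all profiles are flexible once $n\ge3$ and $m\ge(60n^3)^{30}$ (Theorem 11). Thus, for fixed $n\geq 3$, the fraction of profiles covered tends to one instead of zero. The values may be chosen by an adversary who has seen all the rankings. The second conjecture of [10] follows for independent agents with exchangeable values (Corollary 12).

This polynomial is large, and we have not optimized it. For independent uniform values, Section 5 determines the number of items needed up to a logarithmic factor (Theorem 14). All our results concern existence, and we claim no efficient algorithm.

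### 1.2 Notation

There are $n\ge2$ agents and $m$ items. Agent $i$ has value $v_{ij}\ge0$ for item $j$. Every scalar or vector function on items, including $v_i$, is extended to sets by summation. A partition $\mathcal A=(A_1,\dots,A_n)$ is *symEF1* if
$$v_i(A_k)\ \ge\ v_i(A_\ell)-\max_{j\in A_\ell}v_{ij}\qquad\text{for all }i,k,\ell\in[n],$$
where an empty maximum is zero. It is *balanced* if bundle sizes differ by at most one. The *spread* of a list of numbers is its maximum minus its minimum.

A *profile* consists of one strict ranking of the items per agent. Valuations are *consistent* with it if each $v_i$ is nonincreasing along agent $i$'s ranking.

Let $T=\lceil m/n\rceil$. In Sections 2–4, we append the same $nT-m$ zero-valued *dummy* items to every ranking and call the original items *real*. Each ranking then splits into $T$ consecutive *tuples* of $n$ items. A partition *separates* a tuple if each bundle contains one of its items. The *item graph* joins two items when they share a tuple of some agent.

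Padding does not affect $n$-colorability. In a coloring of the unpadded graph, the colors missing from an incomplete last tuple are those used $T-1$ times, so they are the same for all agents.

### 1.3 Related Literature

The two-agent case was also treated by Kyropoulou, Suksompong, and Voudouris [11], under the name Exact1. For $n$ agents, Manurangsi and Suksompong [16] showed that a symmetric guarantee is always possible up to $O(\sqrt n)$ goods, and Manurangsi and Meka [14] proved that this order is tight. A guarantee up to one good therefore needs an assumption on the instance.

Random instances are well studied when each bundle has a designated owner [7, 15]. Benadè et al. [6] introduced a model in which each agent randomly renames the items of an arbitrary valuation; see also Manurangsi [13]. These results ask each agent to prefer one particular bundle, and they do not yield symmetric guarantees. To our knowledge, the conjecture of [10] on random instances has remained open.

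We borrow several ideas. Tuples and Lemma 1 come from [10]. Treating an agent's top items separately from the rest appears in [16]. Reserving structures that later remove a small error is the absorbing method [17]. We also use rounding at a vertex of a polytope, in the style of Bárány and Grinberg [3] and Beck and Fiala [5], and the spanning property of maximal dissociated sets [20]. Our auxiliary Lemma 13 is related to work on random subset sums [12, 4] and on two-color discrepancy of random matrices [21, 1].

## 2 The Item Graph Is Rarely Colorable

We first isolate the argument of [10]. For a given agent, let $\alpha_t$ denote her smallest value in her $t$-th tuple.

**Lemma 1.** *Fix an agent and a partition.*

*(a) Suppose her first tuple is separated, and her values for the bundles with that tuple removed have spread at most $\alpha_1$. Then her symEF1 inequalities hold.*

*(b) Any collection of her tuples that are separated, excluding the first, contributes a vector of spread at most $\alpha_1$ to her bundle values.*

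*Proof.* For (a), each bundle's item from the first tuple is a most valuable item of that bundle and is worth at least $\alpha_1$. For (b), tuple $t\geq 2$ contributes spread at most $\alpha_{t-1}-\alpha_t$. Spread is subadditive, and these terms sum to at most $\alpha_1$. ∎

A proper $n$-coloring separates every tuple, which gives the main theorem of [10].

**Theorem 2 (Johnston and Kazachkov).** *If the item graph is $n$-colorable, then a balanced symEF1 allocation exists for all consistent valuations.*

**Proposition 3.** *For fixed $n\ge3$, the fraction of profiles with an $n$-colorable item graph is at most $(n!/n^{n-1}+o(1))^m\le(2/3+o(1))^m$.*

*Proof.* A coloring induces a balanced partition of the real items. Fix such a partition. A random ranking lists its bundle labels in one of $n^{m-o(m)}$ equally likely orders, and at most $(n!)^T$ of these have no repeated label within a tuple. A union bound over partitions gives $n^m\big((n!)^Tn^{-m+o(m)}\big)^n$. ∎

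A single partition that is symEF1 for all consistent valuations must separate every tuple, as one sees by giving value $1$ to a prefix of a ranking and $0$ to the rest. To cover more profiles, we must let the partition depend on the values.

## 3 Existence of SymEF1 Allocations for Flexible Rankings

We will build a partition that is roughly fair for everyone and let each agent propose a small correction for herself. We then carry out all the corrections at once, each accompanied by moves that hide it from the other agents.

### 3.1 Leveling Bundles for One Agent

**Lemma 4.** *Let $\beta\ge\gamma\ge0$, and let $c$ be a positive integer. Suppose the values of $n$ bundles have spread at most $\beta+c\gamma$. We are given at least $cn^2$ groups of $n$ further items, each group having spread in $[\gamma,\beta]$. Then we can give each bundle one item from every group so that the final spread is at most $\beta$.*

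*Proof.* For each group in turn, sort the bundles by current value $e_k$ and distribute the items in the opposite order. Call $\max\{0,e_k-e_\ell-\beta\}$ the *excess* of $(k,\ell)$. No excess increases: if $e_k>e_\ell$, then $k$ gains no more than $\ell$, and otherwise the new difference is at most $\beta$.

If a round starts with spread above $\beta$, the excess of the pair at the two ends of the order drops by at least $\gamma$ or becomes zero. This can happen at most $c$ times for each of the fewer than $n^2$ pairs. ∎

### 3.2 Local Item Graphs and Counterweights

Fix an integer $r\ge60n^3$, and set
$$Q=r^5,\qquad L=r^9,\qquad P=r^{10}.$$

**Definition 5.** Choose a *pivot* $t_i\in[T]$ for each agent. Agent $i$ *marks* those of her tuples whose index is within distance $L$ of $1$, $t_i$, or $T$, together with their items. The resulting *local item graph* is the union of the cliques on all marked tuples.

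Each agent marks at most $5L$ tuples. We describe the remaining items by step functions of their ranks.

**Definition 6.** A *sketch* gives each agent $i$ a map $z_i$ from items to $\{0,\dots,Q\}^4$ such that her ranking splits into at most $3Q$ intervals on which $z_i$ is constant.

Given a sketch, an agent $i$, and $\zeta\in\mathbb Z^4$, a *counterweight* for an item $g$ is a pair of disjoint item sets $(X,Y)$ with $|X|=|Y|+1$ and $|X\cup Y|\le r$ such that
$$z_i(X)-z_i(Y)=\zeta,\qquad z_h(X)-z_h(Y)=z_h(g)\quad\text{for all }h\ne i.$$
The item $g$ is *$(i,\zeta)$-free* if it has $P$ counterweights whose sets $X\cup Y$ are pairwise disjoint.

In the sketch, exchanging $Y\cup\{g\}$ for $X$ is invisible to everyone except agent $i$.

**Definition 7.** A profile is *$r$-flexible* if the following hold.

- **(F1)** Every local item graph is $n$-colorable and has no component with more than $r$ vertices.
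- **(F2)** For every sketch and every agent $i$, there is a $\zeta$ such that any $L$ consecutive tuples of agent $i$ contain fewer than $r^6$ items that are not $(i,\zeta)$-free.

If $r\ge nT$, then (F2) is vacuous and (F1) says exactly that the item graph is $n$-colorable. The next theorem therefore contains Theorem 2.

### 3.3 Combining the Agents' Corrections

**Theorem 8.** *If a profile is $r$-flexible for some integer $r\ge60n^3$, then a balanced symEF1 allocation exists for every choice of consistent nonnegative additive valuations.*

*Proof.* If $T\le L$, every tuple is marked and Theorem 2 applies. Otherwise, (F2) provides a free item, so $nT\ge P$.

**Step 1: Pivots and sketch.** For agent $i$, let $t_i$ be the first index $t$ with $\alpha_t\le\alpha_1/2$, or $T$ if there is none. Her unmarked items form at most two intervals, one on each side of the pivot, which we call her *cores*.

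Each core is preceded and followed by $L$ marked tuples, its *flanks*. Her flanks are disjoint and exclude tuples $1$, $t_i$, and $T$. By the choice of pivot,
$$\text{a core together with its two flanks has spread at most }\alpha_1/2. \tag{1}$$

For a core $C$ of agent $i$, let $\mu_C$ be its smallest value and $\delta_C$ its spread. Let $\delta_i$ be the largest $\delta_C$ among her cores, or $0$ if she has none. With the convention $0/0=0$, define for $j\in C$
$$u_C(j)=\frac{v_{ij}-\mu_C}{\delta_C},\qquad y_i(j)=\left\lfloor \frac{Q(v_{ij}-\mu_C)}{\delta_i}\right\rfloor ,$$
and let $u_C=0$ outside $C$.

Set $z_i(j)=(1,0,0,0)$ on the items she marks, $(0,1,0,y_i(j))$ on the core before her pivot, and $(0,0,1,y_i(j))$ on the core after it. This uses at most $2(Q+1)+3\le3Q$ intervals, so it is a sketch. Moreover, there is a linear map $\lambda_i$ with
$$0\le v_{ij}-\lambda_i(z_i(j))\le\delta_i/Q\qquad\text{for every $j$ not marked by $i$.} \tag{2}$$

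Take $\zeta_i$ from (F2), and call the $(i,\zeta_i)$-free items *free for $i$*. Such an item is not marked by any $h\ne i$. Otherwise each of its $P$ disjoint counterweights would contain an item marked by $h$, and there are at most $5nL<P$ of those.

**Step 2: Reserving items.** Let $p=\lfloor r^3/2\rfloor$. Cut each flank into $r^6$ blocks of $r^3$ tuples. By (F2), some block consists entirely of items free for the flank's owner.

For each core $C$, choose $p$ such tuples in the preceding flank, and call their union $H_C$. Choose $2p$ such tuples in the following flank. Let $F_C$ be the union of the first $p$ and $B_C$ the union of the last $p$. We call all these items *reserved*. Over all agents, there are at most $3n^2r^3$ reserved items.

Let $\gamma_C$ be the smallest value in $H_C$ minus the largest value in $B_C$. The values in $C\cup F_C$ lie in an interval of length $\gamma_C$. In particular, $\delta_C\le\gamma_C$.

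For each reserved item $g$ and each $a\in[n-1]$, choose a counterweight $(X_{g,a},Y_{g,a})$ for the agent who reserved $g$. We require it to avoid all marked items and all earlier counterweights. This can be done greedily, because the marked items and chosen counterweights together never comprise more than
$$5n^2L+3n^3r^4\le P/n \tag{3}$$
items.

**Step 3: A roughly fair partition.** Properly color the local item graph with $\mathbb Z_n$. If a reserved item $g$ has color $\ell$, color $Y_{g,a}$ with $\ell$ and $X_{g,a}$ with $\ell+a$. Call the remaining items *loose* and color them arbitrarily.

A *unit* is either a loose item, or a component of the local item graph together with the counterweights of its reserved items. A reserved tuple is a component by itself, so every unit has at most $n^2r$ items. Adding a constant to all colors in a unit preserves the properties just arranged.

Consider the test functions $1$, $\mathbf 1_C$, and $u_C$, over all cores $C$. There are at most $5n$ of them, each with values in $[0,1]$. Form the polytope that assigns each unit a probability distribution over its $n$ shifts, subject to each color receiving, in expectation, a $1/n$ share of each test function. The uniform distributions are feasible.

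Apart from one equation per unit, this polytope has at most $5n^2$ equations. At a vertex, therefore, at most $5n^2$ units are fractional. Shift those units arbitrarily. Each color then receives its share of each test function up to an error of $5n^4r$.

Next, move loose items from color classes larger than $T$ to classes smaller than $T$, until all have size $T$. There are enough loose items in each large class, since by (3) at most $P/n\le T$ items are not loose. Each class gains or loses at most $5n^4r$ items.

The resulting partition $\mathcal A^0$ separates every marked tuple. With $c=10n^4r$, it satisfies
$$\big||A^0_k\cap C|-|C|/n\big|\le c,\qquad \big|u_C(A^0_k)-u_C(C)/n\big|\le c \tag{4}$$
for all $k$ and $C$. Note that $p\ge5cn^2$.

**Step 4: One agent's correction.** Fix $i$, and let $\beta=\alpha_1-\delta_i$. By (1), $\beta\ge\alpha_1/2$. We construct a partition $\mathcal A^i$ from $\mathcal A^0$ by moving only her reserved items.

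For each of her cores $C$, the integers $x_k=|A_k^0\cap C|-|C|/n$ sum to zero. Each bundle holds $p\ge c$ items of $F_C$. Remove $x_k$ of them from each bundle with $x_k>0$, and give $-x_k$ of the removed items to each bundle with $x_k<0$.

These moves change the value of bundle $k$ by $-x_k\mu_C$, up to an error of $c\gamma_C$. The core itself contributes
$$(|C|/n+x_k)\mu_C+\delta_Cu_C(A^0_k).$$
By (4), the core and these moves together contribute spread at most $4c\gamma_C$.

Now withdraw her sets $H_C$ and $B_C$. Apply Lemma 1(b) to her remaining marked tuples, as placed in $\mathcal A^0$. Ignoring her first tuple, the bundle values have spread at most
$$\alpha_1+4c\sum_C\gamma_C\ \le\ \beta+5c\sum_C\gamma_C .$$

Pair the tuples of $H_C$ with those of $B_C$, and exchange one item within each pair. This gives $2p$ groups of $n$ items, each meeting both $H_C$ and $B_C$. By (1), each group has spread in $[\gamma_C,\beta]$.

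Distribute these groups by Lemma 4, one core at a time. If she has two cores $C$ and $C'$, use the target $\beta+5c\gamma_{C'}$ for $C$, and then the target $\beta$ for $C'$. In the resulting partition $\mathcal A^i$, every bundle has $T$ items, and
$$\text{her bundle values, ignoring her first tuple, have spread at most }\alpha_1-\delta_i. \tag{5}$$

**Step 5: All corrections at once.** Start from $\mathcal A^0$. For every agent $i$ and every item $g$ that $\mathcal A^i$ relocates, say from bundle $\ell$ to bundle $\ell+a$, move $\{g\}\cup Y_{g,a}$ from $\ell$ to $\ell+a$, and move $X_{g,a}$ from $\ell+a$ to $\ell$. These exchanges use disjoint items and preserve bundle sizes. They move at most $3n^2r^3(r+1)\le Q/2$ items. Call the result $\mathcal A$.

We claim that $z_i(A_k)=z_i(A_k^i)$ for all $i$ and $k$. An exchange made for another agent leaves the $z_i$-value of every bundle unchanged. Agent $i$'s own counterweights add $-\zeta_i$ to a bundle for each of her reserved items that enters it, and $+\zeta_i$ for each that leaves. These terms cancel because $|A^i_k|=|A^0_k|$.

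The partitions $\mathcal A$ and $\mathcal A^i$ differ on at most $Q/2$ items, none of them marked by $i$. Hence (2) gives
$$|v_i(A_k)-v_i(A^i_k)|\le\delta_i/2.$$
Together with (5), this shows that her bundle values in $\mathcal A$, ignoring her first tuple, have spread at most $\alpha_1$.

No item of a first or last tuple has moved, so these tuples remain separated. By Lemma 1(a), $\mathcal A$ is symEF1. Each bundle contains at most one dummy, so deleting the dummies leaves a balanced symEF1 allocation. ∎

## 4 Almost All Rankings of Sufficiently Many Items Are Flexible

Throughout this section, $n\ge3$, $m\ge(60n^3)^{30}$, and $r=\lfloor m^{1/30}\rfloor$. Thus $r\ge60n^3$ and $r^{30}\le m\le r^{31}$. The rankings of the real items are independent and uniformly random. All implied constants are absolute.

### 4.1 Coloring the Local Item Graphs

**Lemma 9.** *Condition (F1) fails with probability $O(m^{-1/12})$.*

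*Proof.* A *zone* of an agent consists of her tuples within distance $L$ of some index. It has at most $r^{10}$ items. Two given zones of different agents share seven real items with probability at most $(r^{20}/m)^7\le m^{-7/3}$. There are at most $4m^2$ pairs of zones, so we may assume that this never happens.

Each agent marks three zones, so any two agents mark at most $54$ common real items. For every choice of pivots, at most $27n^2$ real items therefore lie in more than one marked tuple. Also, at most $54(n-1)+1$ marked tuples of any agent meet another marked tuple, where the extra one accounts for dummies. Every component thus has at most $54n^3\le r$ vertices.

We turn to colorability. Except with probability $n^4/m$, no real item lies in two last tuples. Condition on such last tuples, and let $E$ be the set of their real items. For a set $U$ of at most $27n^2$ real items outside $E$, define
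$$e(U)=\sum_\tau\max\{0,|\tau\cap(U\cup E)|-1\},$$
where $\tau$ ranges over all agents' tuples other than their last.

Reveal the unknown positions of the items of $U\cup E$ one at a time. There are at most $28n^3\le r$ steps, and $e(U)$ counts those that land in an already occupied tuple. Each step does so with conditional probability at most $28n^3/(m/2)\le r/m$. Hence, for $x>0$,
$$\Pr[e(U)\ge x]\le(r^2/m)^x\le m^{-14x/15}.$$
Since $m^u\,m^{-(14/15)(7u/6)}\le m^{-u/12}$, a union bound shows that with probability $1-O(m^{-1/12})$,
$$e(\emptyset)=0\qquad\text{and}\qquad e(U)<\tfrac76|U|\quad\text{for every nonempty such }U. \tag{6}$$

Fix a local item graph. Color the dummies distinctly, and complete each last tuple to use all $n$ colors. This partial coloring is proper because $e(\emptyset)=0$. Repeatedly delete an uncolored vertex with fewer than $n$ remaining neighbors. If all uncolored vertices are deleted, we can color them in reverse order.

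Otherwise, a nonempty set $U$ of uncolored vertices remains, each with at least $n$ neighbors in $U\cup E$. One tuple supplies at most $n-1$ neighbors. Thus each $j\in U$ has such neighbors in at least two marked tuples, and so $|U|\le27n^2$.

Let every non-last tuple $\tau$ give each of its items in $U\cup E$ a charge of $1-1/|\tau\cap(U\cup E)|$. The total charge is $e(U)$. Since $n\ge3$, each $j\in U$ either has neighbors in three tuples, or has two neighbors in one tuple and a neighbor in another. Its charge is therefore at least $\min\{\frac32,\frac23+\frac12\}=\frac76$. This contradicts (6). ∎

### 4.2 Finding Counterweights

We find small sets whose signed sums reproduce, for the other agents, almost every item in a long interval of agent $i$'s ranking. Because her ranking is independent of theirs, these sets then reproduce almost every item elsewhere too.

**Lemma 10.** *Condition (F2) fails with probability at most $1/m$.*

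*Proof.* Describe each $z_h$ as a step function $f_h$ of the position in agent $h$'s ranking. There are at most $(nT(Q+1)^4)^{3Q}\le m^{6Q}$ possible functions $f_h$.

Fix $i$ and condition on the other rankings. A choice of $f=(f_h)_{h\ne i}$ determines vectors
$$w(j)=\big(1,(z_h(j))_{h\ne i}\big).$$
For a set $D$ of at most $r$ real items, let $S(f,D)$ be the set of real items $g$ for which $w(g)$ is *not* of the form $w(X)-w(Y)$ with disjoint $X,Y\subseteq D$. There are at most $m^{7nQ}$ such sets, and they do not depend on agent $i$'s ranking.

We claim that, with probability at least $1-1/m$, the following hold for every $i$ and every $S=S(f,D)$.

1. If $|S|\ge r^{17}$, every interval of at least $m/(3Q)$ real items in her ranking contains more than $2r^{11}$ items of $S$.
2. If $|S|<r^{17}$, any $L$ consecutive tuples of hers contain fewer than $r^6/4$ items of $S$.

For a fixed set and interval, the count in the first statement is hypergeometric with mean at least $r^{12}/3$. By the Chernoff bound, that statement fails with probability at most $e^{-r^{12}/24}$. The second fails with probability at most
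$$(r^{17}\cdot nL/m)^{r^6/4}\le (r^{27}/m)^{r^6/4}\le m^{-r^6/40}.$$
Both bounds are at most $m^{-9nQ}$, since $r\ge540n$ and $m\le r^{31}$. There are at most $m^{8nQ}$ choices of agent, set, and interval, which proves the claim.

Now take any sketch and any agent $i$. The map $z_i$ is constant, say equal to $\zeta$, on an interval $J$ of at least $m/(3Q)$ real items.

Call a set *dissociated* if its subsets have distinct $w$-sums. Such a set has fewer than $r$ items, because $r\geq 60n^3$ and $n\geq3$ give
$$(rQ+1)^{4n}\le r^{28n}<2^r.$$
Choose $D_1,\dots,D_{2P}$ successively, with $D_a$ a maximal dissociated subset of $J\setminus(D_1\cup\dots\cup D_{a-1})$.

No item $g$ of this remaining set lies in $S(f,D_a)$. This is clear for $g\in D_a$. Otherwise, maximality gives two distinct subsets of $D_a\cup\{g\}$ with equal sums, which we may take to be disjoint. One of them must contain $g$, and this expresses $w(g)$ in the required form.

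Thus $|S(f,D_a)\cap J|\le2Pr=2r^{11}$. The first statement forces $|S(f,D_a)|<r^{17}$, so the second applies. By double counting, any $L$ consecutive tuples contain fewer than $r^6/2$ real items that lie in more than $P$ of the sets $S(f,D_a)$.

Every other real item $g$ in these tuples has a representation $w(g)=w(X)-w(Y)$ inside at least $P$ of the disjoint sets $D_a$. The first coordinate gives $|X|=|Y|+1$. Since $X,Y\subseteq J$, we also have $z_i(X)-z_i(Y)=\zeta$. Hence $g$ is $(i,\zeta)$-free. Counting the dummies as exceptions still leaves fewer than $r^6$ exceptions. ∎

### 4.3 Consequences

Lemmas 9 and 10, together with Theorem 8, give the following.

**Theorem 11.** *Let $n\ge3$ and $m\ge(60n^3)^{30}$. All but an $O(m^{-1/12})$ fraction of profiles are $\lfloor m^{1/30}\rfloor$-flexible. For each of these profiles, every choice of consistent nonnegative additive valuations admits a balanced symEF1 allocation.*

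By Proposition 3, Theorem 8 is therefore strictly stronger than Theorem 2 for every $n\ge3$.

**Corollary 12.** *Let $n\ge3$ and $m\ge(60n^3)^{30}$. Suppose the agents' nonnegative value vectors are independent, and the law of each is invariant under permuting the items. Then a balanced symEF1 allocation exists with probability $1-O(m^{-1/12})$.*

*Proof.* Breaking ties independently at random produces a uniformly random profile with which the valuations are consistent. ∎

Johnston and Kazachkov conjectured that, for fixed $n$, the probability of existence tends to one as $m$ grows. They settled $n=2$. Corollary 12 proves the conjecture for all other $n$ under independent draws from any distribution, including the discrete uniform distributions of their experiments. The distribution may depend on the agent and on $m$.

## 5 Number of Items Needed Under Uniform Valuations

Far fewer items suffice when the values themselves are uniformly random. We use four published results, in which $c_0,C_0>0$ are absolute constants.

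- **Concentration [19].** If $\xi$ has independent coordinates in $[-1,1]$, and $\phi$ is convex and $\ell$-Lipschitz in the Euclidean norm, then $\Pr[|\phi(\xi)-\mathbb E\phi(\xi)|\ge t]\le C_0e^{-c_0t^2/\ell^2}$.
- **Sudakov minoration for signs [18].** If $M$ vectors $t_1,\dots,t_M$ have entries in $[-1,1]$ and pairwise Euclidean distances at least $a$, then a uniform sign vector $\xi$ satisfies $\mathbb E\max_k\langle t_k,\xi\rangle\ge c_0\min\{a\sqrt{\ln M},a^2\}$.
- **Expanders [9].** For all large $n$, some simple $6$-regular graph on $n$ vertices has second-smallest Laplacian eigenvalue at least $1$.
- **Cube slicing [2].** A sum of $t$ independent uniform $[0,1]$ variables has density at most $\sqrt{2/t}$.

The next lemma lets two bundles trade a prescribed amount of value for all agents at once. Its proof is in Appendix A.

**Lemma 13.** *For every $K>0$ there is a $K'$ such that the following holds for large $n$ and $K'n\ln n\le N\le n^{100}$. Let $x_j,x_j'$, for $j\in[N]$, be independent uniform points of $[0,1]^n$. Let $y\in\mathbb R^n$ depend only on the sums $x_j+x'_j$ and on independent randomness. With probability at least $1-e^{-n/2}$, either $\|y\|_2>K\sqrt{nN}$ or some $\sigma\in\{\pm1\}^N$ satisfies*
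$$\Big\|y+\sum_j\sigma_j(x_j-x_j')\Big\|_\infty\le1/n .$$

**Theorem 14.** *Let the values $v_{ij}$ be independent and uniform on $[0,1]$, and let $n\to\infty$.*

*(a) There is an absolute constant $C$ such that, if $m\ge Cn^2\ln n$, a symEF1 allocation exists with probability $1-o(1)$.*

*(b) For fixed $\varepsilon>0$, if $64n\le m\le(\frac12-\varepsilon)n^2$, a symEF1 allocation exists with probability $o(1)$.*

*Proof.* (a) By Corollary 12, we may assume $m\le n^{100}$. Identify the bundles with the vertices of a $6$-regular expander as above, with Laplacian $\mathcal L$, and orient its $3n$ edges. Assign $N=\lfloor m/(6n)\rfloor$ pairs of items to each edge, using each item at most once. Each pair will send one item to each endpoint. Distribute the leftover items in advance, at most six per bundle.

Let $w_{ik}$ be agent $i$'s value for the leftovers of bundle $k$, plus half her value for all pairs on edges incident to $k$. Put $\pi_i=\mathcal L^+w_i$, where $\mathcal L^+$ is the pseudoinverse. For an edge $e=(k,\ell)$, define $y_e\in\mathbb R^n$ by
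$$(y_e)_i=2(\pi_{ik}-\pi_{i\ell}).$$
This vector depends only on pair sums and leftovers.

By the eigenvalue bound, $(y_e)_i=\langle q_e,w_i\rangle$ for a fixed $q_e\perp\mathbf 1$ with $\|q_e\|_2\le3$. Since $\mathbb Ew_{ik}=3N+O(1)$, the mean of $(y_e)_i$ is $O(\sqrt n)$. As a linear function of $v_i$, its squared coefficients sum to at most $(6N+6)\|q_e\|_2^2$.

Thus $\|y_e\|_2$ is a convex, $O(\sqrt N)$-Lipschitz function of the values, with mean $O(\sqrt{nN})$. By concentration, there is an absolute $K$ such that $\|y_e\|_2\le K\sqrt{nN}$ for all edges with probability $1-o(1)$.

For $C$ large enough, Lemma 13 now supplies signs on every edge with probability $1-o(1)$. On edge $(k,\ell)$, send the first item of pair $j$ to $k$ exactly when $\sigma_j=1$. Relative to an even split, this edge changes agent $i$'s value for bundle $k$ by $\pi_{i\ell}-\pi_{ik}$, up to an error of $1/(2n)$. The change for bundle $\ell$ is the opposite. Hence $v_i(A_k)$ is within $3/n$ of
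$$w_{ik}-(\mathcal L\pi_i)_k=v_i([m])/n .$$

With probability $1-o(1)$, every agent has $v_i([m])\ge m/3$. Each bundle is then worth at least $2N-1$ to her and has at most $6N+6$ items, so it contains an item worth at least $1/4$. Her bundle values differ by at most $6/n$, so the partition is symEF1.

(b) Let $s=m/n$. By Hoeffding's inequality [8], with probability $1-o(1)$ every item has average value over the agents in $[\frac13,\frac23]$. A symEF1 partition satisfies $|v_i(A_k)-v_i(A_\ell)|\le1$ for all $i,k,\ell$. Averaging over $i$, with $A_\ell$ a largest bundle, gives $\frac23|A_k|\ge\frac s3-1$. So every bundle has at least $s/4$ items.

Fix a partition with this property. Its $n^2$ bundle values are independent. By cube slicing, each lies in any given interval of length $2$ with probability at most $\sqrt{32/s}$. Condition on the values of the first bundle. A union bound shows that some such partition is symEF1 with probability at most
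$$n^m(32/s)^{n(n-1)/2}=e^{n\psi(s)},\qquad \psi(s)=s\ln n-\tfrac{n-1}2\ln\tfrac s{32}.$$
The function $\psi$ is convex, and it tends to $-\infty$ at both $s=64$ and $s=(\frac12-\varepsilon)n$. The bound is therefore $o(1)$ throughout the range. ∎

Uniform values induce a uniformly random profile. Part (b) thus also shows that the polynomial in Theorem 11 cannot be replaced by $(\frac12-\varepsilon)n^2$.

## 6 Conclusion

Colorability of the item graph is one end of a family of sufficient conditions on rankings, and other members of this family cover almost all profiles with polynomially many items. Two quantitative gaps remain. Theorem 14 leaves a logarithmic factor, and we expect its lower bound to be the truth.

**Conjecture 15.** For independent uniform values, fixed $\varepsilon>0$, and $m\ge(\frac12+\varepsilon)n^2$, a symEF1 allocation exists with probability tending to one as $n\to\infty$.

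The gap is much wider when values are chosen after the rankings are known, since Theorem 11 uses $O(n^{90})$ items.

**Conjecture 16.** For fixed $\varepsilon>0$, $m\geq n^{2+\varepsilon}$, and $n\to\infty$, almost every profile admits a symEF1 allocation for each choice of consistent valuations.

## Appendix A: Proof of Lemma 13

Notation in this appendix is local, and unlabeled norms are Euclidean. We reveal the differences $x_j-x'_j$ one binary digit at a time, while maintaining a family of sign vectors with small error.

**Conditioning.** Condition on the sums and on $y$. Then $(x_j-x_j')_i=a_{ij}U_{ij}$, where
$$a_{ij}=1-|(x_j+x'_j)_i-1|$$
and the $U_{ij}$ are independent and uniform on $[-1,1]$. Write $U_{ij}=\sum_{t\ge1}2^{-t}\xi^{(t)}_{ij}$ with independent uniform signs.

Split $[N]$ into $H$ nearly equal *batches*, for an absolute constant $H$ chosen below. Each batch has between $B=\lfloor N/H\rfloor$ and $2B$ indices. Call $j$ *good for row $i$* if $a_{ij}\ge1/4$. Before conditioning, these events are independent and have probability $15/16$. Except with probability $nHe^{-B/3}$, every row therefore has at least $B/2$ good indices in every batch. Assume this holds.

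Call two sign vectors *distant* if, for each row and each batch, they agree on at least $B/8$ good indices and disagree on at least $B/8$ good indices. By Hoeffding's inequality, two random sign vectors fail to be distant with probability at most $2nHe^{-B/16}$. For large $n$, a union bound thus gives a family of $\lfloor e^{B/40}\rfloor$ pairwise distant vectors.

**One step.** Let $M$ be an integer with $n\le\ln M\le B$, and put $\Lambda=\sqrt{B\ln M}$. For a batch and fresh signs $\xi_{ij}$, define $G_\sigma\in\mathbb R^n$ by
$$(G_\sigma)_i=\sum_{j\text{ in the batch}}\sigma_ja_{ij}\xi_{ij}.$$

*Claim.* There are absolute constants $\kappa\in(0,1)$, $K_1\ge2$, and $c_1,C_1>0$, not depending on $H$, with the following property. Take $M$ pairwise distant sign vectors $\sigma$, each with a fixed vector $b_\sigma$ of norm at most $\theta\Lambda$, where $\theta\ge K_1^2/\kappa$. With probability at least $1-C_1M^{-c_1}$, some $\sigma$ satisfies
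$$\|b_\sigma+G_\sigma\|\le(\theta-\kappa/2)\Lambda.$$

To prove the claim, choose unit vectors $u_\sigma$ with $b_\sigma=-\|b_\sigma\|u_\sigma$. Then $\langle u_\sigma,G_\sigma\rangle=\langle t_\sigma,\xi\rangle$, where $t_\sigma=(u_{\sigma,i}\,\sigma_ja_{ij})_{ij}$ has entries in $[-1,1]$ and norm at most $\sqrt{2B}$. For distant $\sigma$ and $\tau$,
$$\|t_\sigma-t_\tau\|^2\ge\frac1{16}\cdot\frac B8\left(\|u_\sigma-u_\tau\|^2+\|u_\sigma+u_\tau\|^2\right)=\frac B{32}.$$

Since $\Lambda\le B$, Sudakov minoration gives $\mathbb E\max_\sigma\langle u_\sigma,G_\sigma\rangle\ge2\kappa\Lambda$ for an absolute $\kappa\in(0,1)$. This maximum is convex and $\sqrt{2B}$-Lipschitz in $\xi$. It is therefore at least $\kappa\Lambda$, except with probability $C_0M^{-c_0\kappa^2/2}$.

Each $\|G_\sigma\|$ is also convex and $\sqrt{2B}$-Lipschitz, with mean at most $\sqrt{2nB}\le\sqrt2\Lambda$. For a large absolute $K_1$, all $M$ of these norms are at most $K_1\Lambda$, except with probability $C_0/M$.

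On these two events, take the maximizing $\sigma$, and write $\rho=\|b_\sigma\|/\Lambda\in[0,\theta]$. Using $\theta\ge2\kappa$ and $\kappa\theta\ge K_1^2$, we get
$$\frac{\|b_\sigma+G_\sigma\|^2}{\Lambda^2}\le\rho^2-2\kappa\rho+K_1^2\le\theta^2-2\kappa\theta+K_1^2\le(\theta-\kappa/2)^2 .$$
This proves the claim.

**Iteration.** Set
$$H=\lceil2K_1^2/\kappa^2\rceil,\qquad\theta_0=H\kappa/2,\qquad R=\lceil3\log_2N\rceil .$$
Let $M=\lceil e^{K_2n}\rceil$, where $K_2\ge1$ depends only on $K$ and is large enough that $K\sqrt{nN}\le\theta_0\Lambda$ and $C_1M^{-c_1}\le e^{-n}$.

Since $N\le n^{100}$, we have $HR\ln(2M)=O(n\ln n)$. For $K'$ large enough, this is at most $B/40$. In particular $\ln M\le B$, and we can start with $(2M)^{HR}$ pairwise distant sign vectors.

Reveal the digits $t=1,\dots,R$ in order, each one batch at a time. The *residual* of $\sigma$ is $y$ plus the revealed terms of $\sum_j\sigma_j(x_j-x'_j)$. We may assume $\|y\|\le K\sqrt{nN}$, so all residuals start with norm at most $\theta_0\Lambda$.

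Before each step, divide the current family into groups of $M$. During digit $t$, apply the claim to each group, with $b_\sigma$ equal to $2^t$ times the residual. By Markov's inequality, at least half the groups succeed, except with probability $2e^{-n}$. Keep one successful vector from each of exactly half the groups. The family shrinks by a factor of $2M$.

The $H$ steps for digit $t$ lower the bound on the residual norms from $2^{-t}\cdot2\theta_0\Lambda$ to $2^{-t}\theta_0\Lambda$. The claim applies throughout because $\theta_0\ge K_1^2/\kappa$, and the resulting bound is the one needed to begin digit $t+1$.

After $HR$ steps, one sign vector remains. The unrevealed digits contribute at most $2^{-R}N$ to each coordinate, so its final error in each coordinate is at most
$$2^{-R}(\theta_0\Lambda+N)=O(N^{-2})\le1/n .$$
The total failure probability is at most $nHe^{-B/3}+2HRe^{-n}\le e^{-n/2}$ for large $n$. ∎
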